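# The common lower bound condition in parallel multisplitting methods for non-Hermitian positive definite systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Meng and Yong studied multisplittings of a positive definite matrix $A$ whose splitting matrices are Hermitian and block diagonal. If these matrices have a suitable common lower bound, then the iteration is contractive, and hence convergent, for all nonnegative blockwise scalar weights that sum to the identity. We ask how far this condition is from being necessary for contractivity. For $m\ge2$ splittings with $p\ge2$ blocks of arbitrary sizes, let $\gamma(m,p)$ be the worst factor by which it underestimates the range of relaxation parameters for which all weights are contractive. We prove that $\gamma(m,p)=(1+o(1))\,mp/(\sqrt m+\sqrt p)^2$ as $m+p\to\infty$, and that $\gamma(m,m)=m/4+O(\sqrt m\ln m)$. Non-Hermitian block tridiagonal matrices approach the worst case, whereas for Hermitian block tridiagonal matrices the factor is at most 2. The result also gives the leading-order value of the smallest generalized incompatibility robustness of $p$ quantum measurements with $m$ outcomes.

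**Keywords** Parallel multisplitting · Non-Hermitian matrix · Weighting matrices · Semidefinite relaxation · Measurement incompatibility

**Mathematics Subject Classifications (2020)** 65F10 · 15A45 · 90C22 · 81P15

## 1 Introduction and preliminaries

Consider the system of linear equations

$$Ax=b, \tag{1.1}$$

where $A\in C^{n\times n}$ has a positive definite Hermitian part but need not be Hermitian. The multisplitting method of O'Leary and White [14] distributes the work over $m$ processors by the formulas

$$A=B_i-C_i,\qquad B_ix_i^{(k)}=C_ix^{(k-1)}+b,\qquad x^{(k)}=\sum_{i=1}^mE_ix_i^{(k)},$$

with nonnegative diagonal weighting matrices $E_i$ that sum to $I$. Convergent splittings can combine into a divergent method, so further hypotheses are needed. Results for Hermitian positive definite systems can be found in [7, 8], and results for non-Hermitian ones in [18, 19].

Building on work of Wang and Bai [17], Wang, Meng and Yong [18, Theorem 3.2] treated Hermitian block diagonal matrices $B_i$ and weights that are scalar on each block. They proved convergence whenever some Hermitian block diagonal matrix $B$ satisfies

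$$B_i\succeq B\succ K(A):=\frac12\left(H(A)+S(A)^*H(A)^{-1}S(A)\right),\qquad i=1,\cdots,m. \tag{1.2}$$

Here $H(A)$ and $S(A)$ are the Hermitian and skew-Hermitian parts of $A$. Their proof shows that every choice of weights gives a *contractive* iteration, in a sense recalled in Section 2.

Condition (1.2) is a linear matrix inequality in $B$. By contrast, a direct test of all weights on $p$ blocks involves $m^p$ matrices. It is therefore natural to ask whether (1.2) is necessary for its conclusion and, if it is not, how much it gives away. We know of no treatment of this question in the multisplitting literature.

We measure the loss with a relaxation parameter $\omega$. Let $(0,\omega_a)$ be the range in which all weights are contractive, and $(0,\omega_c)$ the range certified by a common lower bound. Let $\gamma(m,p)$ be the supremum of $\omega_a/\omega_c$ over all problems with $m\ge2$ splittings and $p\ge2$ blocks of arbitrary sizes. Our results are the following.

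- Condition (1.2) is not necessary, already for $n=4$.
- As $m+p\to\infty$,
$$\gamma(m,p)=(1+o(1))\frac{mp}{(\sqrt m+\sqrt p)^2}. \tag{1.3}$$
In the setting $p=m$ of [18], we have $\gamma(m,m)=m/4+O(\sqrt m\ln m)$.
- For Hermitian block tridiagonal $A$ the ratio is at most 2. For non-Hermitian block tridiagonal $A$ its supremum is the full $\gamma(m,p)$.

The closest earlier work lies outside numerical linear algebra. For $m=2$, condition (1.2) is an instance of the matrix cube relaxation of Ben-Tal and Nemirovski [2]. Bluhm and Nechita [5, 6] connected relaxations of this kind with the joint measurability of quantum measurements. In the same spirit, we show that $1/\gamma(m,p)$ is the infimum of the generalized incompatibility robustness [12] of $p$ measurements with $m$ outcomes. This quantity is known exactly for $m=2$ [5] and for $p=2$ [12, 15]. Designolle and Farkas [11] study it in connection with $k$-fold unbiased measurements. For general $m$ and $p$, the best closed-form estimate known to us is that of Designolle [10, Eq. (35)], which in our notation reads

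$$\gamma(m,p)\le\frac{mp}{m+p-2+\sqrt{(m-1)(p-1)+1}}. \tag{1.4}$$

It gives $m/3+O(1)$ for $p=m$. Formula (1.3) improves its leading term for every fixed ratio $p/m$, and the new leading term is optimal. We do not determine $\gamma(m,p)$ exactly for given $m,p\ge3$, and our explicit bound improves on (1.4) only for large $m$ and $p$; see Section 4.

We use the following notation. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $X^+$ is the Moore–Penrose inverse of $X$. For Hermitian matrices, $X\succ Y$ ($X\succeq Y$) means that $X-Y$ is positive definite (semidefinite). The set of all maps $f:\{1,\cdots,p\}\to\{1,\cdots,m\}$ is $\mathcal F$, and $\mathbb E$ denotes expectation. Throughout, $m,p\ge2$.

Section 2 describes the algorithm and the two conditions. Section 3 compares them, and Section 4 gives two examples.

## 2 Parallel algorithm and convergence conditions

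Fix a partition of the unknowns into $p$ blocks, and let

$$B_i=\mathrm{diag}(B_{i,1},\cdots,B_{i,p})\succ0,\qquad C_i=B_i-A,\qquad i=1,\cdots,m, \tag{2.1}$$

$$E_i=\mathrm{diag}(\alpha_{i1}I,\cdots,\alpha_{ip}I),\qquad \alpha_{ij}\ge0,\qquad\sum_{i=1}^mE_i=I. \tag{2.2}$$

The following method is Algorithm 2.1 of [18] with a relaxation parameter $\omega>0$.

**Algorithm 2.1**

Choose $x^{(0)}$. For $k=1,2,\cdots$, until the residual is small enough, do

Step 1. Solve $B_ix_i^{(k)}=C_ix^{(k-1)}+b$ on processor $i$, for $i=1,\cdots,m$.

Step 2. Set $x^{(k)}=(1-\omega)x^{(k-1)}+\omega\sum_{i=1}^mE_ix_i^{(k)}$.

The iteration matrix is $I-\omega M^{-1}A$, where $M=\left(\sum_iE_iB_i^{-1}\right)^{-1}\succ0$. We call the iteration *contractive* if

$$\left\|I-\omega M^{-\frac12}AM^{-\frac12}\right\|_2<1.$$

This means that each step reduces the $M^{-1}$-norm of every nonzero residual. By [18, Theorem 3.1], it holds if and only if $M\succ\omega K$, where $K=K(A)$. Equivalently, $\omega\|K^{\frac12}M^{-1}K^{\frac12}\|_2<1$. Write $K^{\frac12}=(V_1,\cdots,V_p)$ in block columns.

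**(I) Contractivity for all weights.** We have

$$K^{\frac12}M^{-1}K^{\frac12}=\sum_{i,j}\alpha_{ij}V_jB_{i,j}^{-1}V_j^*.$$

The norm of this matrix is convex in the weights, so its maximum is attained when each block is assigned to a single splitting. Thus all weights (2.2) are contractive if and only if $\omega<\omega_a$, where

$$\frac1{\omega_a}=\max_{f\in\mathcal F}\Big\|\sum_{j=1}^pV_jB_{f(j),j}^{-1}V_j^*\Big\|_2. \tag{2.3}$$

**(II) A common lower bound.** The relaxed form of (1.2) is $B_i\succeq B\succ\omega K$. Writing $B^{-1}=\mathrm{diag}(X_1,\cdots,X_p)$, we see that such a $B$ exists if and only if $\omega<\omega_c$, where

$$\frac1{\omega_c}=\inf\Big\{\Big\|\sum_{j=1}^pV_jX_jV_j^*\Big\|_2:\ X_j\succeq B_{i,j}^{-1}\ \text{ for all } i,j\Big\}. \tag{2.4}$$

Clearly $\omega_c\le\omega_a$. We define

$$\gamma(m,p)=\sup\frac{\omega_a}{\omega_c}, \tag{2.5}$$

where the supremum is over all $n$, all partitions into $p$ blocks, all $A$ with $H(A)\succ0$, and all matrices (2.1).

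**Remark** If all blocks have order one, we may take the entrywise minimum of the $B_i$ for $B$, and then $\omega_a=\omega_c$. The loss comes from larger blocks, where Hermitian matrices generally have no greatest lower bound. For Hermitian $A$, contractivity is equivalent to convergence. For non-Hermitian $A$ it is stronger, and our upper bounds concern contractivity only.

## 3 Analysis of the convergence conditions

We first reduce (2.5) to a trace inequality. Random projections then give a lower bound for $\gamma(m,p)$, and the resolvent of a randomly weighted multisplitting gives the matching upper bound.

An *admissible system* consists of matrices $Z\succ0$, $W_{ij}\succeq0$ and $P_{ij}\succeq0$ $(1\le i\le m,\ 1\le j\le p)$, of any common order $d$, such that

$$\sum_{i=1}^mP_{ij}=I\quad(1\le j\le p),\qquad\sum_{j=1}^pW_{f(j),j}\preceq Z\quad(f\in\mathcal F). \tag{3.1}$$

Its *value* is $\sum_{i,j}\mathrm{tr}(W_{ij}P_{ij})/\mathrm{tr}\,Z$.

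**Theorem 3.1** *The number $\gamma(m,p)$ is the supremum of the values of admissible systems. The supremum in (2.5) is unchanged if $A$ is required to be Hermitian. It is also unchanged if $A$ is required to be non-Hermitian and block tridiagonal.*

*Proof* Let $\tilde\gamma$ be the supremum of the values. Problem (2.4) is the semidefinite program of minimizing $\mu$ subject to $\mu I\succeq\sum_jV_jX_jV_j^*$ and $X_j\succeq B_{i,j}^{-1}$. It is strictly feasible and bounded below. By duality there are matrices $\Omega\succeq0$ and $T_{ij}\succeq0$ with

$$\mathrm{tr}\,\Omega=1,\qquad\sum_iT_{ij}=V_j^*\Omega V_j,\qquad\sum_{i,j}\mathrm{tr}\left(B_{i,j}^{-1}T_{ij}\right)=\frac1{\omega_c}.$$

Put $R_j=\Omega^{\frac12}V_j$ and

$$W_{ij}=R_jB_{i,j}^{-1}R_j^*,\qquad P_{ij}=(R_j^+)^*T_{ij}R_j^++\frac1m\left(I-R_jR_j^+\right).$$

Since $\sum_iT_{ij}=R_j^*R_j$, we have $\sum_iP_{ij}=I$. The range of $T_{ij}$ lies in that of $R_j^*$, so $R_j^*P_{ij}R_j=T_{ij}$. Hence $\sum_{i,j}\mathrm{tr}(W_{ij}P_{ij})=1/\omega_c$. By (2.3), the matrix $Z=\Omega/\omega_a+\varepsilon I$ satisfies (3.1) for every $\varepsilon>0$. Letting $\varepsilon\to0$ gives $\omega_a/\omega_c\le\tilde\gamma$.

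Conversely, take an admissible system with value $v$. Adding $\varepsilon I$ to each $W_{ij}$ and $p\varepsilon I$ to $Z$ changes $v$ arbitrarily little, so we may assume that $W_{ij}\succ0$. Define

$$B_{i,j}=Z^{\frac12}W_{ij}^{-1}Z^{\frac12}.$$

Then $\|\sum_jB_{f(j),j}^{-1}\|_2\le1$ for all $f$. If $X_j\succeq B_{i,j}^{-1}$ for all $i,j$, then

$$\Big\|\sum_jX_j\Big\|_2\,\mathrm{tr}\,Z\ \ge\ \sum_{i,j}\mathrm{tr}\left(Z^{\frac12}X_jZ^{\frac12}P_{ij}\right)\ \ge\ \sum_{i,j}\mathrm{tr}(W_{ij}P_{ij})=v\,\mathrm{tr}\,Z. \tag{3.2}$$

It remains to choose $A$. Let $L$ be the $p\times p$ matrix $\mathrm{tridiag}(-1,2,-1)$ with its first and last diagonal entries replaced by 1. It is positive semidefinite, and its kernel is spanned by $e=(1,\cdots,1)^T$. For $\tau>0$ consider the non-Hermitian block tridiagonal matrix

$$A_\tau=\left(L+(\tau+\sqrt{-1})I_p\right)\otimes I_d.$$

Here $2K=\left(L+\tau I+(L+\tau I)^{-1}\right)\otimes I_d$. With $c_\tau=2p\tau$, the spectral decomposition of $L$ gives

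$$c_\tau K=ee^T\otimes I_d+\Delta_\tau,\qquad\Delta_\tau\succeq0,\qquad\lim_{\tau\to0}\Delta_\tau=0. \tag{3.3}$$

The Hermitian matrix $A_\tau=ee^T\otimes I_d+\tau I$ also satisfies (3.3), with $c_\tau=2$.

Let $X=\mathrm{diag}(X_1,\cdots,X_p)\succ0$. Since $\|K^{\frac12}XK^{\frac12}\|_2=\|X^{\frac12}KX^{\frac12}\|_2$, formula (3.3) implies

$$\Big\|\sum_jX_j\Big\|_2\le c_\tau\left\|K^{\frac12}XK^{\frac12}\right\|_2\le\Big\|\sum_jX_j\Big\|_2+\|\Delta_\tau\|_2\|X\|_2.$$

The right inequality, applied to the finitely many matrices in (2.3), gives $c_\tau/\omega_a\le1+o(1)$. The left inequality and (3.2) give $c_\tau/\omega_c\ge v$. Thus $\liminf_{\tau\to0}\omega_a/\omega_c\ge v$ for both choices of $A_\tau$. □

The lower bound below uses the standard test $W_{ij}=P_{ij}$ from [12]. Random projective measurements are used for a similar purpose in [4].

**Theorem 3.2** *We have*

$$\frac{mp}{(\sqrt{m-1}+\sqrt{p-1})^2}\le\gamma(m,p)\le\min\{m,p\}. \tag{3.4}$$

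*If $A$ is Hermitian and block tridiagonal, then $\omega_a\le2\omega_c$, and no smaller constant is valid for all $m$ and $p$.*

*Proof* Let $d$ be a multiple of $m$, and let $\Pi_1,\cdots,\Pi_m$ be coordinate projections of rank $d/m$ that sum to $I_d$. Put $P_{ij}=U_j\Pi_iU_j^*$, where $U_1,\cdots,U_p$ are independent Haar unitary matrices. We use two known facts.

First, by the strong asymptotic freeness theorem of Collins and Male [9], for each $f$ the norm $\|\sum_jP_{f(j),j}\|_2$ converges almost surely, as $d\to\infty$, to the norm of a sum of $p$ freely independent projections of trace $1/m$. Second, this sum has the free binomial distribution [16]. For $m,p\ge2$ the largest point of its support is

$$\lambda=\frac1m\left(\sqrt{m-1}+\sqrt{p-1}\right)^2.$$

Since $\mathcal F$ is finite, for every $\varepsilon>0$ some realization is admissible with $W_{ij}=P_{ij}$ and $Z=(\lambda+\varepsilon)I$. Its value is $p/(\lambda+\varepsilon)$. Theorem 3.1 now gives the lower bound.

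Next let $\omega<\omega_a$. The matrix $B=(\sum_iB_i^{-1})^{-1}$ is a common lower bound of the $B_i$. Contractivity for $E_i=I/m$ says that $B\succ(\omega/m)K$. Hence $\omega_a\le m\omega_c$.

Taking $E_i=I$ for a single $i$ shows that $B_i\succ\omega K$. Therefore $B=\omega K_0$ is also a common lower bound, where $K_0$ is the block diagonal part of $K$. The Cauchy–Schwarz inequality gives $K\preceq pK_0$, so $\omega_a\le p\omega_c$.

If $A$ is Hermitian and block tridiagonal, so is $K=A/2$. Then $2K_0-K=\Sigma K\Sigma\succ0$ with $\Sigma=\mathrm{diag}(I,-I,I,\cdots)$, and so $\omega_a\le2\omega_c$. For $p=2$ every matrix is block tridiagonal, and the lower bound in (3.4) tends to 2 as $m\to\infty$. By Theorem 3.1, the constant 2 is optimal. □

The sharp upper bound needs two lemmas. The first concerns a Sylvester equation. Its second part uses the Hadamard multiplier familiar from the matrix arithmetic–geometric mean inequality [3].

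**Lemma 3.3** *Let $R\succ0$ and $Y\succeq0$, possibly of different orders, and let $\|U\|_2\le1$. Let $F$ be the solution of $RF+FY=UY$.*

*(a) If $\sigma,\theta>0$ and $\sigma+\theta=1$, then $\|RF\|_F^2\le\theta^3\|R\|_F^2+\sigma^3\|Y\|_F^2$.*

*(b) If $0<\varepsilon<1$, then $F=F'+F''$ with $\|F'\|_2\le\frac14\ln\frac1\varepsilon$ and $\|RF''\|_F\le\varepsilon\|Y\|_F$.*

*Proof* After unitary changes of basis, $R=\mathrm{diag}(x_r)$ and $Y=\mathrm{diag}(y_s)$. Then

$$F_{rs}=\frac{y_s}{x_r+y_s}U_{rs},$$

and every row sum and column sum of $(|U_{rs}|^2)$ is at most 1.

(a) For $x>0$ and $y\ge0$ we have $(x+y)(\theta^2x+\sigma^2y)-xy=(\theta x-\sigma y)^2\ge0$. By convexity of the square,

$$\left(\frac{xy}{x+y}\right)^2\le(\theta\cdot\theta x+\sigma\cdot\sigma y)^2\le\theta^3x^2+\sigma^3y^2.$$

Take $x=x_r$ and $y=y_s$, multiply by $|U_{rs}|^2$, and sum.

(b) Define $F'$ and $F''$ by the two terms in the identity

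$$\frac y{x+y}=\frac14\int_\varepsilon^1\left(\frac{2\sqrt{xuy}}{x+uy}\right)^2\frac{du}u+\frac{\varepsilon y}{x+\varepsilon y}.$$

The bound on $RF''$ follows from $x\varepsilon y/(x+\varepsilon y)\le\varepsilon y$. For fixed $u>0$, entrywise multiplication by $2\sqrt{x_ruy_s}/(x_r+uy_s)$ is the map

$$X\longmapsto\int_0^\infty(2R)^{\frac12}e^{-vR}\,X\,e^{-vuY}(2uY)^{\frac12}\,dv.$$

We have $\int_0^\infty2Re^{-2vR}dv=I$ and $\int_0^\infty2uYe^{-2vuY}dv\preceq I$. By the Cauchy–Schwarz inequality, the map does not increase the spectral norm. Applying it twice to $U$ and integrating over $u$ gives the bound on $F'$. □

The second lemma estimates the contribution of one block.

**Lemma 3.4** *Let $W_i\succeq0$ and $P_i\succeq0$ $(1\le i\le m)$ with $\sum_iP_i=I$, and put $t=\sum_i\mathrm{tr}(W_iP_i)$. Let $G$ be a random Hermitian matrix with finitely many values, each satisfying $G\succ W_i$ for all $i$. Let $0<\delta<1$, and let $Q\succ0$ be a fixed matrix such that*

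$$0\preceq D:=\left(\mathbb E\,G^{-1}\right)^{-1}-Q\preceq\delta^{-1}Q.$$

*If $\sigma,\theta>0$ and $\sigma+\theta=1$, then*

$$\sigma^2\sum_{i=1}^m\mathbb E\,\mathrm{tr}\left(W_iQ^{\frac12}(G-W_i)^{-1}Q^{\frac12}\right)\ge(1-2\delta)t-\theta^2\,\mathrm{tr}\,Q-\frac{\ln^2(\sigma\delta)}{8\theta}\,\mathrm{tr}\,D. \tag{3.5}$$

*Proof* Take polar decompositions $W_i^{\frac12}P_i^{\frac12}=O_iT_i$, with $O_i$ unitary and $T_i\succeq0$. Then $\Gamma_i=W_i^{\frac12}O_i$ satisfies

$$\Gamma_i\Gamma_i^*=W_i,\qquad P_i^{\frac12}\Gamma_i=T_i,\qquad\sum_i\|T_i\|_F^2=t.$$

Put

$$R=Q^{\frac12},\qquad Y_i=\frac{\sqrt\theta}\sigma T_i,\qquad Y=\mathrm{diag}(Y_1,\cdots,Y_m),\qquad U=\left(P_1^{\frac12},\cdots,P_m^{\frac12}\right).$$

Thus $UU^*=I$ and $\|Y\|_F^2=\theta t/\sigma^2$. Let $F=(F_1,\cdots,F_m)$ solve $RF+FY=UY$, and let $X_i=F_i/(\sigma\sqrt\theta)$. Then

$$RX_i+X_iY_i=\sigma^{-2}P_i^{\frac12}T_i. \tag{3.6}$$

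None of these matrices is random.

For any $N\succ0$, completing the square gives

$$\mathrm{tr}(\Phi^*N^{-1}\Phi)=\max_X\left\{2\,\mathrm{Re}\,\mathrm{tr}(X^*\Phi)-\mathrm{tr}(X^*NX)\right\}. \tag{3.7}$$

Also $\|\Gamma_i^*X\|_F^2\ge2\,\mathrm{Re}\,\mathrm{tr}(X^*\Gamma_iY_i)-\|Y_i\|_F^2$. Hence, with $\Phi_i=R\Gamma_i+\Gamma_iY_i$,

$$\begin{aligned}
\mathrm{tr}\left(W_iR(G-W_i)^{-1}R\right)&=\max_X\left\{2\,\mathrm{Re}\,\mathrm{tr}(X^*R\Gamma_i)-\mathrm{tr}(X^*GX)+\|\Gamma_i^*X\|_F^2\right\}\\
&\ge\mathrm{tr}\left(\Phi_i^*G^{-1}\Phi_i\right)-\|Y_i\|_F^2.
\end{aligned}$$

Taking expectations replaces $G^{-1}$ on the right by $(Q+D)^{-1}$. We then apply (3.7) with $N=Q+D$ and the trial matrix $X_i$. By (3.6),

$$\mathrm{tr}(X_i^*\Phi_i)=\mathrm{tr}\left((RX_i+X_iY_i)^*\Gamma_i\right)=\sigma^{-2}\|T_i\|_F^2.$$

Summing over $i$, we find that the left side of (3.5) is at least

$$2t-\theta t-\frac1\theta\left(\|RF\|_F^2+\mathrm{tr}(F^*DF)\right). \tag{3.8}$$

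Lemma 3.3(a) gives

$$\|RF\|_F^2\le\theta^3\,\mathrm{tr}\,Q+\sigma\theta t.$$

Lemma 3.3(b) with $\varepsilon=\sigma\delta$, together with $0\preceq D\preceq\delta^{-1}R^2$, gives

$$\mathrm{tr}(F^*DF)\le2\|F'\|_2^2\,\mathrm{tr}\,D+\frac2\delta\|RF''\|_F^2\le\frac{\ln^2(\sigma\delta)}8\,\mathrm{tr}\,D+2\delta\theta t.$$

Inserting both estimates into (3.8) and using $\sigma+\theta=1$ yields (3.5). □

We now remove one block at a time from a resolvent. This device comes from the derivation of the Marchenko–Pastur law [13], and resolvents serve as barriers in a related way in [1]. Here the matrices $W_{ij}$ are arbitrary, so the mean resolvent need not be close to a scalar matrix. We compensate by conjugating with its inverse square root.

**Theorem 3.5** *For every $0<\delta<\frac12$ and every integer $q$ with $1\le q\le p$,*

$$\gamma(m,p)\le\frac p{1-2\delta}\left[\frac{(1+\delta)m}{(\sqrt m+\sqrt q)^2}+\frac{1+\sqrt{p/m}}{8(p-q+1)}\,\ln^2\frac{1+\sqrt{m/q}}\delta\right]. \tag{3.9}$$

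*Proof* Take an admissible system, and scale $Z$ and the $W_{ij}$ so that $\mathrm{tr}\,Z=1$. Put $t_j=\sum_i\mathrm{tr}(W_{ij}P_{ij})$. By Theorem 3.1, it suffices to bound $v=\sum_jt_j$.

Let $f$ be uniformly distributed on $\mathcal F$. For $J\subseteq\{1,\cdots,p\}$ define

$$G_J=(1+\delta)Z-\sum_{j\in J}W_{f(j),j},\qquad Q_J=\left(\mathbb E\,G_J^{-1}\right)^{-1}.$$

For $j\in J$, (3.1) gives $\delta Z\preceq G_J\preceq G_{J\setminus j}\preceq(1+\delta)Z$. Inverting, averaging and inverting again, we obtain

$$\delta Z\preceq Q_J\preceq Q_{J\setminus j}\preceq(1+\delta)Z. \tag{3.10}$$

In particular, $0\preceq Q_{J\setminus j}-Q_J\preceq Z\preceq\delta^{-1}Q_J$.

Let $G\succ0$ have eigenvalues $g_r$, and let $R$ be Hermitian. In an orthonormal eigenbasis of $G$,

$$\mathrm{tr}(GRG^{-1}R)=\frac12\sum_{r,s}\left(\frac{g_r}{g_s}+\frac{g_s}{g_r}\right)|R_{rs}|^2\ge\mathrm{tr}\,R^2.$$

Apply this with $G=G_J$ and $R=Q_J^{\frac12}$, and take expectations. We have $\mathbb E(RG_J^{-1}R)=I$, and $G_{J\setminus j}$ is independent of $f(j)$. Therefore

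$$1+\delta\ge\mathrm{tr}\,Q_J+\frac1m\sum_{j\in J}\sum_{i=1}^m\mathbb E\,\mathrm{tr}\left(W_{ij}Q_J^{\frac12}\left(G_{J\setminus j}-W_{ij}\right)^{-1}Q_J^{\frac12}\right). \tag{3.11}$$

Since $G_{J\setminus j}-W_{ij}\succeq\delta Z$, Lemma 3.4 applies to each inner sum, with $G=G_{J\setminus j}$, $Q=Q_J$, $D=Q_{J\setminus j}-Q_J$ and $t=t_j$.

Let $h_k$ be the average of $\mathrm{tr}\,Q_J$ over the sets $J$ with $k$ elements. If $J$ is uniform among these sets and $j$ is uniform in $J$, then $j$ is uniform in $\{1,\cdots,p\}$, and $J\setminus j$ is uniform among the sets with $k-1$ elements. Averaging (3.11) thus gives, for $1\le k\le p$,

$$1+\delta\ge h_k+\frac k{m\sigma^2}\left[(1-2\delta)\frac vp-\theta^2h_k-\frac{\ln^2(\sigma\delta)}{8\theta}(h_{k-1}-h_k)\right].$$

Choose

$$\sigma=\frac{\sqrt k}{\sqrt m+\sqrt k},\qquad\theta=\frac{\sqrt m}{\sqrt m+\sqrt k}.$$

Then $k/(m\sigma^2)=\theta^{-2}$, so the term $-\theta^2h_k$ cancels the leading $h_k$. What remains is

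$$(1-2\delta)\frac vp\le(1+\delta)\theta^2+\frac{\ln^2(\sigma\delta)}{8\theta}(h_{k-1}-h_k). \tag{3.12}$$

By (3.10), $1+\delta=h_0\ge h_1\ge\cdots\ge h_p\ge\delta$. Hence some $k$ with $q\le k\le p$ satisfies $h_{k-1}-h_k\le1/(p-q+1)$. For this $k$,

$$\theta^2\le\frac m{(\sqrt m+\sqrt q)^2},\qquad\frac1\theta\le1+\sqrt{\frac pm},\qquad\frac1\sigma\le1+\sqrt{\frac mq}.$$

Substituting these bounds into (3.12) proves (3.9). □

**Theorem 3.6** *Let $g=mp/(\sqrt m+\sqrt p)^2$ and $\nu=\max\{m,p\}$. Then*

$$1\le\frac{\gamma(m,p)}g\le1+O\left(\nu^{-\frac15}\ln^2\nu\right), \tag{3.13}$$

*with an absolute implied constant. If $c^{-1}\le p/m\le c$, then $\gamma(m,p)=g+O(\sqrt p\ln p)$, with a constant depending only on $c$. In particular,*

$$\gamma(m,m)=\frac m4+O(\sqrt m\ln m).$$

*Proof* The lower bound follows from (3.4). For the upper bound let $0<\kappa\le0.9$, and take $\delta=1/(4\nu)$ and $q=\lceil(1-\kappa)p\rceil$ in (3.9). Then $p-q+1>\kappa p$ and

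$$\left(\frac{\sqrt m+\sqrt p}{\sqrt m+\sqrt q}\right)^2\le\frac pq\le\frac1{1-\kappa}.$$

Since $p/g=(1+\sqrt{p/m})^2$, it follows that

$$\frac{\gamma(m,p)}g\le1+O\left(\frac1\nu+\kappa+\frac{(1+\sqrt{p/m})^3\ln^2\nu}{\kappa p}\right). \tag{3.14}$$

If $c^{-1}\le p/m\le c$, the choice $\kappa=p^{-\frac12}\ln p$ gives the second assertion.

To prove (3.13), suppose first that $\min\{m,p\}\le\nu^{\frac35}$. Then (3.4) gives

$$\frac{\gamma(m,p)}g\le\left(1+\sqrt{\min\{m,p\}/\nu}\right)^2\le1+3\nu^{-\frac15}.$$

Otherwise $(1+\sqrt{p/m})^3/p$ is at most $8/p\le8\nu^{-\frac35}$ when $p\le m$, and at most $8p^{\frac12}m^{-\frac32}\le8\nu^{-\frac25}$ when $p>m$. In both cases, (3.14) with $\kappa=\nu^{-\frac15}$ gives (3.13). □

**Remark** The semidefinite program (2.4) therefore determines $\omega_a$ to within the factor (1.3), and this guarantee is asymptotically optimal. If $A$ is Hermitian and no common lower bound exists at the parameter $\omega$, then at the parameter $\gamma(m,p)\omega$ Algorithm 2.1 fails to converge for some weights $\alpha_{ij}\in\{0,1\}$ and some initial vector.

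**Remark** In quantum theory, a family $P_{ij}\succeq0$ with $\sum_iP_{ij}=I$ describes $p$ measurements with $m$ outcomes. Its generalized incompatibility robustness is the largest $\eta$ for which there are matrices $N_f\succeq0$ with

$$\sum_{f\in\mathcal F}N_f=I,\qquad\sum_{f:\,f(j)=i}N_f\succeq\eta P_{ij}\quad\text{for all } i,j.$$

By semidefinite duality [12], $1/\eta$ is the supremum of the values of admissible systems with these $P_{ij}$. By Theorems 3.1 and 3.6, the infimum of $\eta$ over all such measurements in all finite dimensions is

$$\frac1{\gamma(m,p)}=(1+o(1))\left(\frac1{\sqrt m}+\frac1{\sqrt p}\right)^2,\qquad m+p\to\infty.$$

The proof of Theorem 3.2 shows that independent random projective measurements with outcomes of equal rank, in sufficiently large dimension, attain this value to leading order.

## 4 Numerical examples

**Example 4.1** We show that (1.2) is not necessary for the unrelaxed method. Let $m=p=2$, $\omega=1$, and

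$$A=\begin{pmatrix}5+9\sqrt{-1}&-4\\-4&5+9\sqrt{-1}\end{pmatrix}\otimes I_2,\qquad\text{so that}\qquad K=\begin{pmatrix}25&16\\16&25\end{pmatrix}\otimes I_2.$$

Take the blocks

$$B_{1,1}=\begin{pmatrix}60&0\\0&40\end{pmatrix},\quad B_{2,1}=\begin{pmatrix}40&0\\0&60\end{pmatrix},\quad B_{1,2}=\begin{pmatrix}50&10\\10&50\end{pmatrix},\quad B_{2,2}=\begin{pmatrix}50&-10\\-10&50\end{pmatrix}.$$

By a Schur complement, $\mathrm{diag}(B_{i,1},B_{l,2})\succ K$ holds if the eigenvalues of $(B_{i,1}-25I)(B_{l,2}-25I)$ exceed $16^2=256$. For all four pairs $(i,l)$ this product has trace $1250$ and determinant $525^2$. Its smaller eigenvalue is $625-\sqrt{115000}>285$. By (2.3), Algorithm 2.1 is contractive for all weights.

Suppose now that $B$ satisfies (1.2). Test each block of $B\preceq B_i$ on the eigenvectors belonging to the eigenvalue 40. Each block then has trace at most 80, so $\mathrm{tr}\,B\le160$. Testing $B\succ K$ on the vectors $(x^T,x^T)^T$ shows that the sum of the two blocks exceeds $82I_2$, so $\mathrm{tr}\,B>164$. Hence no common lower bound exists.

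**Example 4.2** Table 1 evaluates the bounds for $p=m$. Lower bounds are rounded down and upper bounds are rounded up. For small $m$ the estimate (1.4) is better than (3.9). The order has reversed by $m=10^3$, and (3.9) then approaches the lower bound.

**Table 1** Bounds for $\gamma(m,m)/m$

| $m$ | Lower bound (3.4) | Upper bound (3.9) | $(\delta,q)$ in (3.9) | Upper bound (1.4) from [10] |
|---|---|---|---|---|
| $10^3$ | 0.250 | 0.323 | $(0.015,\ 801)$ | 0.334 |
| $10^4$ | 0.250 | 0.276 | $(0.005,\ 9201)$ | 0.334 |
| $10^6$ | 0.250 | 0.254 | $(0.0005,\ 988001)$ | 0.334 |
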